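# Nearly Matching Comparison Bounds for Deterministic Partial Ranking in Resource Allocation with Black-Box Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The binding bounds of a separable convex resource allocation problem can be identified by comparing breakpoints with each other and evaluating a monotone function at a few of them. De Waegenaere and Wielhouwer showed that a randomized partial ranking does this for $N$ variables with $O(N)$ comparisons and $O(\ln N)$ evaluations on average. We study deterministic algorithms that use only these two operations, and count an evaluation as one indivisible operation. Suppose that $N_1$ variables have one finite bound, $N_2$ have two, and one has none. Every such algorithm can be forced to make $C$ comparisons and $Q$ evaluations with $C+2.6\,Q\ge 2.467N_1+3.950N_2$. Conversely, $2.497N_1+3.994N_2+O(1)$ comparisons and $\log_2N+O(1)$ evaluations always suffice. For $Q=o(N)$ this determines the leading constants to within 1.3%. It also excludes both values that the theory of median finding suggests for a variable with one bound, namely $\log_{4/3}2$ and $5/2$.

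## 1 Introduction

Consider the allocation of one resource over $N$ activities:

$$\min \sum_{k=1}^N f_k(d_k)\quad\text{s.t.}\quad \sum_{k=1}^N g_k(d_k)\le D,\qquad l_k\le d_k\le u_k\quad(k=1,\dots,N), \tag{1}$$

where $f_k$ and $g_k$ are convex and differentiable, and bounds may be infinite. Patriksson (2008) surveys the applications. Each finite bound defines a *breakpoint*, which is the value of the dual variable at which that bound becomes binding. Finding the binding bounds amounts to deciding on which side of the optimal dual value each breakpoint lies.

Zipkin (1980) and Nielsen and Zenios (1992) sort breakpoints for this purpose. Brucker (1984) avoids sorting in the quadratic case by repeatedly testing the median of the undecided breakpoints. The same device is a basic step in parametric search (Megiddo 1983). De Waegenaere and Wielhouwer (2001) test the breakpoints of randomly chosen variables. For each family of bounds, their algorithm DW-W needs on average fewer than $4\ln N$ evaluations, which involve fewer than $4N$ maxima and $4N$ minima. Its worst case is quadratic. This raises the question of how little ranking suffices in the worst case when evaluations must remain few.

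The closest results concern the median of $n$ numbers. Bent and John (1985) proved that $2n-o(n)$ comparisons are needed, and Dor and Zwick (1999) that about $2.95n$ suffice. A recent preprint (arXiv:2612.41261) states the bounds $2.32n$ and $2.8752n+O(1)$ for large odd $n$. Repeated medians thus cost about $5.75$ comparisons per breakpoint. Two further constants have been proposed. Schönhage, Paterson and Pippenger (1976) obtained $2.5n$ under a hypothesis of F. Yao. Paterson (1996) counted the bipartitions that are compatible with a partial order, and conjectured that the right constant is $\log_{4/3}2\approx2.409$.

Breakpoint search differs from median finding in two ways: the rank of the threshold is unknown, and the threshold can be probed. As we explain in section 5, the ideas behind the last two constants give unconditional bounds for this problem. Our main result is that neither is the answer. For deterministic algorithms that use comparisons and $o(N)$ black-box evaluations, the worst-case cost of a variable with one bound lies between $2.467$ and $2.497$ comparisons. With two bounds it lies between $3.950$ and $3.994$. We also show that Paterson's count becomes asymptotically exact when each variable has a long sorted list of breakpoints.

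The lower bounds apply to the maxima and minima that De Waegenaere and Wielhouwer count. The upper bounds do not include work done inside an evaluation, and they have very large additive constants. Their purpose is to show that little room is left above the lower bounds.

Section 2 defines the model and section 3 proves the lower bound. Section 4 describes the algorithm. Section 5 analyzes it and relates the results to earlier work, and section 6 concludes.

## 2 Characterization of the available information

Let $l_k<u_k$, $g_k'>0$ and $F_k=f_k'/g_k'$. For simplicity, let each $F_k$ be a continuous increasing bijection from $\mathbb R$ to $(-\infty,0)$. The breakpoints are the numbers $F_k(l_k)$ and $F_k(u_k)$ that belong to finite bounds. The function

$$\Psi(t)=D-\sum_{k=1}^N g_k\big(\min\{\max\{F_k^{-1}(t),l_k\},u_k\}\big),\qquad t<0, \tag{2}$$

is continuous and nonincreasing. At a breakpoint of variable $J$ it equals the quantity $\Psi_J(l_J)$ or $\Psi_J(u_J)$ of algorithm DW-W. We assume that $\Psi$ takes both signs, and denote its largest root by $t^*$.

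A breakpoint $x$ has the *label* 1, or is *high*, if $\Psi(x)<0$. Otherwise it has the label 0, or is *low*. By the Karush-Kuhn-Tucker conditions, the optimum has $d_k=l_k$ if $F_k(l_k)$ is high, $d_k=u_k$ if $F_k(u_k)$ is low, and $d_k=F_k^{-1}(t^*)$ otherwise.

An algorithm has to find all labels. It knows which bounds are finite, and that $F_k(l_k)<F_k(u_k)$. It has two ways to learn more:

- a *comparison* tells which of two breakpoints is smaller, with ties broken by a fixed order;
- an *evaluation* tells the label of one breakpoint.

We use the following notation:

- $C$ and $Q$ are the numbers of comparisons and evaluations made;
- $N_1$ and $N_2$ are the numbers of variables with one and with two finite bounds;
- $n=N_1+2N_2$ is the number of breakpoints.

At any moment, the *known relations* are the relations $F_k(l_k)<F_k(u_k)$ and the outcomes of the comparisons. A *labelling* is a map $\sigma$ from the breakpoints to $\{0,1\}$ that agrees with all evaluations and satisfies $\sigma(x)\le\sigma(y)$ for each known relation $x<y$.

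**Lemma 1** *Suppose that one variable has no finite bound and that the known relations are acyclic. Then every labelling is the true one for some instance of (1) that is consistent with all answers.*

**Proof:** Extend the known relations to a total order in which all breakpoints with label 0 come first. Take $f_k(d)=e^{-d}$ and $g_k(d)=d$, so that the breakpoints are ordered as the bounds are. Choose distinct bounds in the required order, and a number $\delta$ that strictly separates the two classes. Put $D=\sum_k\min\{\max\{\delta,l_k\},u_k\}$. Because of the unbounded variable, $\Psi$ is strictly decreasing, and its root is $-e^{-\delta}$. □

A total order has $n+1$ labellings, so $\log_2(n+1)$ evaluations are needed even when comparisons are free.

The next lemma applies to any set of breakpoints with known relations and evaluations.

**Lemma 2** *Give each labelling a weight $\mu(\sigma)=\prod_v\mu_v(\sigma(v))$, where all factors are positive. For two breakpoints $x\ne y$, let $m_{ij}$ be the total weight of the labellings with $\sigma(x)=i$ and $\sigma(y)=j$. Then $m_{01}m_{10}\le m_{00}m_{11}$.*

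**Proof:** Put $\mu=0$ on maps that are not labellings. The pointwise minimum and maximum of two labellings are labellings, so $\mu(\sigma)\mu(\sigma')\le\mu(\sigma\wedge\sigma')\mu(\sigma\vee\sigma')$. Under this condition, the four functions theorem (Ahlswede and Daykin 1978) states that $\mu(X)\mu(Y)\le\mu(X\wedge Y)\mu(X\vee Y)$ for all families $X,Y$. Here $X\wedge Y$ and $X\vee Y$ consist of the pairwise minima and maxima. Apply this to the families that define $m_{01}$ and $m_{10}$. □

## 3 The Lower Bound

**Theorem 1** *Consider problems with $N_1$ variables with one finite bound, $N_2$ with two, and one with none. For every deterministic algorithm that finds all labels by comparisons and evaluations, there is an instance on which*

$$C+2.6\,Q\ \ge\ 2.467N_1+3.950N_2. \tag{3}$$

*This remains true if an evaluation returns the value of $\Psi$ at the breakpoint.*

Following Paterson (1996), the adversary tries to keep many labellings alive. The added ingredient is a guess of the labels. A labelling is discounted for each disagreement with the guess, and the adversary may revise the guess after every answer. The revision recovers the most after evenly balanced comparisons, which are the most damaging ones for the plain count.

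**Proof:** Put $w=0.92$ and

$$\rho=\frac{4w^2-1}{4w^3}=0.7659\ldots,\qquad \alpha=\frac{1+2w}{(1+w)\rho}=1.9312\ldots,\qquad \beta=\sqrt{\frac{1+3w+3w^2}{\rho}}=2.8678\ldots$$

A *loose single* is an unevaluated breakpoint that occurs in no known relation. A *loose pair* consists of two unevaluated breakpoints that are related to each other and to nothing else. All other breakpoints form the *core*. A *guess* is any map $\tau$ from the core to $\{0,1\}$. If there are $s$ loose singles and $p$ loose pairs, define

$$Z(\tau)=\sum_{\sigma}w^{\#\{v:\ \sigma(v)\ne\tau(v)\}},\qquad \Phi=\alpha^s\beta^p\max_\tau Z(\tau), \tag{4}$$

where $\sigma$ runs over the labellings of the core. Initially the core is empty and $\Phi=\alpha^{N_1}\beta^{N_2}$.

We show that the adversary can retain a fraction $\rho$ of $\Phi$ at each comparison, and a fraction $1/2$ at each evaluation. A comparison whose outcome follows by transitivity is answered accordingly and changes nothing. For any other comparison, both answers keep the relations acyclic. Let $x$ and $y$ be the breakpoints compared, let $\tau$ be a maximizing guess, and write $Z=Z(\tau)$. It suffices to exhibit one good guess after the answer.

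*i) Both $x$ and $y$ are in the core.* Define $m_{ij}$ as in Lemma 2, using the weights in (4) with the factors of $x$ and $y$ left out. Name the two breakpoints so that $m_{01}\ge m_{10}$. Then

$$\sqrt{m_{00}m_{11}}\ge m_{10}. \tag{5}$$

The adversary answers $x<y$, and changes the guess to 0 at $x$ and 1 at $y$. The new sum is

$$Z'=m_{01}+w(m_{00}+m_{11}).$$

Suppose that $\tau(x)=\tau(y)=1$. Then $Z=m_{11}+w(m_{01}+m_{10})+w^2m_{00}$. The arithmetic-geometric mean inequality and (5) give

$$\begin{aligned}4w^2(Z'-\rho Z)&=\frac{(2w^2-1)^2}{w}\,m_{11}+w\,m_{00}+m_{01}-(4w^2-1)\,m_{10}\\&\ge\big[\,2(2w^2-1)+1-(4w^2-1)\,\big]m_{10}=0.\end{aligned}$$

The case $\tau(x)=\tau(y)=0$ follows by exchanging $m_{00}$ and $m_{11}$.

If $\tau(x)\neq\tau(y)$, then $m_{01}\ge m_{10}$ implies $Z\le Z'+w^2m_{10}$. By (5), $Z'\ge(1+2w)m_{10}$. Hence $Z'/Z\ge(1+2w)/(1+w)^2>0.77>\rho$.

*ii) $x$ is a loose single and $y$ is in the core.* Let $v_j$ be the total weight of the core labellings with $\sigma(y)=j$, with the factor of $y$ left out. By symmetry assume $v_1\ge v_0$, so that $Z\le v_1+wv_0$. The adversary answers $x<y$, and guesses 0 at $x$ and 1 at $y$. Then

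$$Z'=(v_1+wv_0)+wv_1\ge\Big(1+\frac{w}{1+w}\Big)(v_1+wv_0)\ge\rho\alpha Z.$$

One factor $\alpha$ disappears from (4), so a fraction $\rho$ is retained.

*iii) $x$ is in a loose pair, and $y$ is in the core or in another loose pair.* First move the one or two pairs into the core, guessing 0 at the bottom and 1 at the top of each. For each pair this replaces a factor $\beta$ by the smaller factor $1+2w=2.84$. So at least a fraction $(1+2w)^2/\beta^2$ is retained.

Now normalize the weights to probabilities. Then $\sigma(x)$ and $\sigma(y)$ are independent. Their means $q$ and $q'$ satisfy $q(1-q)=w(1+w)/(1+2w)^2$, and the two answers delete the fractions $q(1-q')$ and $(1-q)q'$. One of these is at most $q(1-q)$. That answer retains at least

$$1-q(1-q)=\frac{1+3w+3w^2}{(1+2w)^2}=\frac{\rho\beta^2}{(1+2w)^2}.$$

The two steps together retain a fraction $\rho$.

*iv) Both are loose singles.* They become a loose pair, and $\beta/\alpha^2>0.768>\rho$.

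*v) $x$ is a loose single and $y$ is in a loose pair.* By symmetry let $y$ be the top of its pair. The adversary answers $x<y$, and guesses 1 at $y$ and 0 at the other two breakpoints. The factor $\alpha\beta$ is replaced by $(1+w)^2+w>0.83\,\alpha\beta$.

*vi) Evaluations.* For a breakpoint in the core, the two answers split $Z$ into two parts, and the adversary keeps the larger. For a loose single, either answer replaces $\alpha$ by $1>\alpha/2$. In a loose pair, an evaluated top is declared high and an evaluated bottom is declared low. This replaces $\beta$ by $1+w>\beta/2$.

Since $\Phi$ stays positive, a labelling always exists. By Lemma 1, a correct algorithm cannot stop while two labellings remain. When it stops, there is therefore nothing loose and $\Phi=1$. This gives

$$\alpha^{N_1}\beta^{N_2}\rho^{C}2^{-Q}\le1.$$

Taking logarithms yields (3), since $\ln(1/\rho)\approx0.266699$, $\ln\alpha\approx0.658178$ and $\ln\beta\approx1.053561$.

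Finally, suppose that evaluations return values. After choosing the label of a newly evaluated breakpoint, the adversary also fixes its position among those evaluated earlier, consistently with the known relations and labels. This deletes no labelling. It then reports a nonzero value of the right sign, such that the reported values strictly decrease along this order.

To realize these values, modify the instance of Lemma 1 as follows. Let $\eta$ be the smallest distance between two numbers in the set consisting of 0 and the reported values. Place $\delta$ and all bounds in an interval so short that the total usage of the bounded variables varies by less than $\eta$ over it. The reported values and the condition $\Psi(-e^{-\delta})=0$ then prescribe finitely many strictly increasing values of $F^{-1}$ for the unbounded variable. Extend these to a continuous increasing bijection from $(-\infty,0)$ to $\mathbb R$, and let the cost of that variable be an antiderivative of $F$. □

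## 4 The Algorithm

The algorithm has two layers. The first obtains labels in bulk, at a fixed number of comparisons each. The second decides which labels to ask for.

A *request* asks for the label of one breakpoint. It has a *level* and a *price* $(A,B)$. For accounting purposes it pays $A$ if it is answered high and $B$ if it is answered low. Prices lie on the polygonal line $\Gamma$ formed by the segments

$$2A+B=7\ \ (\tfrac32\le A\le2),\qquad A+B=5\ \ (2\le A\le3),\qquad A+2B=7\ \ (3\le A\le4).$$

A new request is *waiting*. Two waiting requests of level $j$ with the same price $(A,B)$ are *merged* by comparing their breakpoints. They stop waiting and become the children of a new request of level $j+1$, which is defined as follows.

- If $A\ge B$, it concerns the larger breakpoint and has price $(A-1,\,2B-1)$. If it is answered low, both children are answered low. If it is answered high, the larger child is answered high and the other child waits again.
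- If $A<B$, it concerns the smaller breakpoint and has price $(2A-1,\,B-1)$. If it is answered high, both children are answered high. If it is answered low, the smaller child is answered low and the other child waits again.

A child that waits again keeps its own descendants. The resulting trees are hyperpairs in the sense of Schönhage, Paterson and Pippenger (1976), with the choice between winner and loser governed by the price.

**Lemma 3** *If all prices at level 0 lie on $\Gamma$, the following holds:*

*i) All prices lie on $\Gamma$.*

*ii) When a request of positive level is answered, the children answered through it together pay exactly one more than it does.*

*iii) An answer at level $3i$ produces at least $2^i$ answers at level 0.*

**Proof:** By symmetry it suffices to consider $A\ge B$ in i) and ii).

i) Let $(A',B')=(A-1,2B-1)$. If $A+B=5$ and $5/2\le A\le3$, then $2A'+B'=7$ and $3/2\le A'\le2$. If $A+2B=7$ and $3\le A\le 4$, then $A'+B'=5$ and $2\le A'\le3$.

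ii) We have $A=A'+1$ and $2B=B'+1$.

iii) Every answer is passed to at least one child. Suppose that a high answer is passed to only one child at three consecutive levels. Then all three merges had $A\ge B$, and together they lowered the first coordinate of the price by 3. This is impossible, since both coordinates lie in $[3/2,4]$. Low answers are symmetric. So the number of answers at least doubles every three levels. □

In the second layer, the breakpoints whose labels have not been recorded are partitioned into *blocks*. There are nine types. A block of type $P_i$ has $i$ elements and carries a *credit* $V_i$.

Four of the types have a distinguished element $y$. Two blocks of the same such type are *joined* by comparing their elements $y$. The elements of the block with the larger $y$ receive primes, so the outcome is always $y<y'$.

| Type | Relations | $159\,V_i$ | Result of a join |
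|---|---|---|---|
| $P_1$ | $y$ alone | 397 | $P_2$ |
| $P_2$ | $x<y$ | 635 | $P_4$ |
| $P_3$ | $x<y<z$ | 792 | $P_6$ |
| $P_5$ | $x<y<m<z,\ \ s<m$ | 1185 | $P_{10}$ |

The last column defines $P_4$, $P_6$ and $P_{10}$. Type $P_9$ is $P_{10}$ without $s'$. Type $P_7$ is $P_{10}$ without $s',m',z'$.

A block of one of these five types issues a request of level 0. When it is answered high, the requested element and all elements above it in the block are recorded as high and removed. A low answer is treated symmetrically. The remaining elements form the blocks shown below.

| Type | $159\,V_i$ | Request | Left if high | Left if low | $159\,(A,B)$ |
|---|---|---|---|---|---|
| $P_4$ | 1111 | $x'$ | $P_2$ | $P_3$ | (476, 319) |
| $P_6$ | 1425 | $z$ | $P_5$ | $P_3$ | (240, 633) |
| $P_7$ | 1716 | $x'$ | $P_5$ | $P_6$ | (531, 291) |
| $P_9$ | 1902 | $y'$ | $P_1$ and $P_5$ | $P_2$ and $P_3$ | (320, 475) |
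| $P_{10}$ | 2211 | $s'$ | $P_7$ | $P_9$ | (495, 309) |

**Lemma 4** *The remainders in the table are correct, and the five prices lie on $\Gamma$. A join lowers the total credit by 1. An answer at level 0 lowers it by the price paid.*

**Proof:** We list what remains after a high answer and after a low answer, in that order.

- $P_4$: the pair $x<y$; the chain $x<y<y'$.
- $P_6$: the chain $x<y<y'<z'$ with $x'<y'$; the chain $x'<y'<z'$.
- $P_7$: the unprimed $P_5$; the chains $x<y<y'$ and $s<m<z$, linked by $y<m$.
- $P_9$: the element $x'$ and the unprimed $P_5$; the pair $m'<z'$ and the chain $s<m<z$.
- $P_{10}$: $P_7$ and $P_9$, by definition.

The prices of $P_4$ and $P_9$ satisfy $A+B=795/159=5$. The price of $P_6$ satisfies $2A+B=1113/159=7$, and those of $P_7$ and $P_{10}$ satisfy $A+2B=7$. In each case $A$ is in the required range. Finally, the tables show that $V_{2i}=2V_i-1$ for $i=1,2,3,5$, and that each price equals the credit of the block minus the credit of what is left. □

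The algorithm evaluates $\Psi$ only in *median tests*. A median test on $k$ breakpoints selects their median, partitions them around it, and evaluates it. This gives the labels of at least $k/2$ of them. It costs one evaluation and at most $7k$ comparisons, since selection takes at most $5.4305k$ (Blum et al. 1973).

**Algorithm PR (priced requests)**

**Step 0:** Set $h=54$. Form a block $P_1$ for each variable with one finite bound, and a block $P_2$ for each variable with two.

**Step 1:** If at most $\max\{2^{-18}n,\ 100\cdot2^h\}$ labels are unrecorded, go to Step 5.

**Step 2:** Join blocks as long as possible. Let every block of type $P_4$, $P_6$, $P_7$, $P_9$ or $P_{10}$ issue its request, if it has not yet done so.

**Step 3:** As long as two waiting requests have the same price and the same level $j<h$, merge them.

**Step 4:** Apply a median test to the breakpoints of the waiting requests of level $h$. Answer the requests that it decides, pass the answers down to level 0, and update the blocks. Go to Step 1.

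**Step 5:** Apply median tests to the unrecorded breakpoints until all labels are known.

## 5 Computational Efficiency

**Theorem 2** *Algorithm PR finds all labels. If evaluations are counted as indivisible operations, then on every instance*

$$C\le2.497N_1+3.994N_2+O(1),\qquad Q\le\log_2N+O(1).$$

**Proof:** Every recorded label follows by monotonicity from an evaluation and known relations, so it is correct.

*Evaluations.* Consider an execution of Step 4 with $n'>100\cdot2^h$ unrecorded labels. There is at most one block of each of the types $P_1,P_2,P_3,P_5$. At most five prices occur at any level, so at most five requests wait at each level below $h$. A request of level $j$ covers $2^j$ blocks of at most 10 elements. Hence at most $11+50(2^h-1)<n'/2$ unrecorded breakpoints are not covered by a waiting request of level $h$.

There are thus at least $n'/(20\cdot2^h)$ such requests. At least half are answered, and each answer leads to a recorded label. Each execution of Step 4 therefore multiplies $n'$ by at most $1-1/(40\cdot2^h)$, so Step 5 is reached after $O(1)$ executions. Step 5 uses at most $\log_2n+1$ evaluations.

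*Joins and merges.* Let $a_j$ be the number of answered requests of level $j$, and let $L_j$ be the total that they pay. By Lemma 3 ii), $L_j=L_{j+1}+a_{j+1}$ for $j<h$. Therefore $a_1+\dots+a_h\le L_0$.

Each merge creates one request of positive level. Suppose that $b$ blocks remain when Step 5 starts. The unanswered requests then form a binary forest with at most $b$ leaves, so at most $b$ of them have positive level. Hence there are at most $L_0+b$ merges.

Every remaining block has credit greater than 1. By Lemma 4, the number of joins plus $L_0+b$ is at most the initial credit. Steps 2 and 3 thus use in total at most

$$\frac{397}{159}N_1+\frac{635}{159}N_2\le2.49686N_1+3.99372N_2 \tag{6}$$

comparisons.

*Median tests.* Step 4 uses at most 14 comparisons per answered request of level $h$. Since $a_0\le n$, Lemma 3 iii) gives $a_h\le2^{-18}n$. Step 5 uses at most $14\max\{2^{-18}n,100\cdot2^h\}$ comparisons. The sum is at most $28\cdot2^{-18}n+O(1)\le0.00011\,(N_1+2N_2)+O(1)$. Adding (6) gives the result. □

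The table shows the leading worst-case number of comparisons per variable, for deterministic algorithms with $o(N)$ black-box evaluations. The next three subsections explain its entries.

| | One bound | Two bounds |
|---|---|---|
| Upper bound, repeated medians | about 5.75 | about 11.5 |
| Upper bound, hyperpairs alone | $2.5+\varepsilon$ | $4+\varepsilon$ |
| **Upper bound, Theorem 2** | **2.497** | **3.994** |
| **Lower bound, Theorem 1** | **2.467** | **3.950** |
| Lower bound, plain count | 2.409 | 3.818 |

### 5.1 Comparison with De Waegenaere and Wielhouwer (DW-W)

The maxima and minima in algorithm DW-W are comparisons of two breakpoints. Theorem 1 therefore covers every deterministic variant of that algorithm that chooses its trial breakpoints from the outcomes of comparisons and evaluations. It does not cover methods that calculate with the numerical data, such as that of Bitran and Hax (1981). It also does not extend to randomized algorithms. Testing medians of small random samples, in the manner of Floyd and Rivest (1975), costs about $n+n/2+\dots=2n$ comparisons on average.

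Theorem 2 counts ranking separately from evaluation. This is appropriate when $\Psi$ is observed as the response to an announced price, or when it is computed by a separate decision procedure. If $\Psi$ is computed from formula (2) and the maxima and minima in that formula are also charged, Theorem 2 does not apply. For that way of counting we prove only the lower bound. The first row of the table, based on the selection bound quoted in section 1, remains an upper bound.

### 5.2 Comparison with Schönhage, Paterson and Pippenger (S-P-P)

The point $(5/2,5/2)$ lies on $\Gamma$. The first layer alone therefore labels a single breakpoint for $5/2$ comparisons, plus an overhead that vanishes as $h$ grows. A pair costs 4: request its top at the price $(3/2,4)$, and then its bottom if necessary. In substance this is the hyperpair calculation behind the conditional bound of S-P-P, with evaluations taking the place of Yao's hypothesis.

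The improvement comes from the second layer. A block is built by comparisons at one element and then taken apart starting from another.

### 5.3 Comparison with Paterson (P)

Take $w=1$ in the proof of Theorem 1, and put all breakpoints in the core. Case i) then holds with $\rho=3/4$. This is Paterson's count, and it gives the constants $\log_{4/3}2$ and $\log_{4/3}3$ in the last row of the table. Weight functions that treat small components specially were used for the median by Dor et al. (2001). We claim no consequence for Paterson's conjecture itself, because our adversary does not control the rank of the threshold.

Although the plain count is not tight for one or two breakpoints per variable, it becomes tight when there are many. Suppose that each variable has a sorted list of $r$ breakpoints, as when its cost is defined piecewise. Suppose also that every interleaving of the lists and every position of the threshold is possible.

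**Theorem 3** *For $N$ such lists, with evaluations counted as indivisible operations, the following holds:*

*i) Every deterministic algorithm has $C+2.41\,Q\ge N\log_{4/3}(r+1)$ in the worst case.*

*ii) For all sufficiently large $r$ and all $N\ge r^2$, a deterministic algorithm achieves*

$$C\le N\Big(\log_{4/3}r+O\big(\sqrt{\ln r\,\ln\ln r}\,\big)\Big),\qquad Q\le\log_2N+O_r(1).$$

**Proof:** i) There are initially $(r+1)^N$ labellings. The adversary retains three quarters of them at each comparison and half at each evaluation.

ii) Put $m=\lceil\sqrt{\ln r\ln\ln r}\,\rceil$. The *range* of a list is the set of positions of the threshold in that list that agree with its recorded labels. It initially has size $r+1$. Call a list *long* if its range has more than $2^m$ positions. A list that is not long is finished by binary search, with at most $m$ requests for labels.

Long lists are processed in *phases*. A phase uses one list as a hub, together with $m$ others. Let $y_i$ be a breakpoint that splits the range of the $i$th other list as evenly as possible. Give weight 1 to each of the $n_0$ positions in the range of the hub, and let $W$ denote their current total weight.

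For $i=1,\dots,m$, choose a breakpoint $x_i$ of the hub with weight at least $(W-1)/2$ on each side, and compare it with $y_i$. If $x_i<y_i$, halve the weights of the positions for which $x_i$ is high. Otherwise halve the weights of those for which it is low. A suitable $x_i$ exists because all weights are at most 1 and $W\ge2^{-m}n_0>1$. Each step multiplies $W-1$ by at most $3/4$, so finally $W\le2(3/4)^mn_0$.

Next, find the labels of $x_1,\dots,x_m$ by binary search, with at most $\lceil\log_2(m+1)\rceil$ requests. All $n_0'$ remaining positions of the hub have the same weight $2^{-k}$, so $2^{-k}n_0'\le W$. Each of the $k$ halvings reveals the label of the corresponding $y_i$. This multiplies the range size of its list by at most $(1+2^{-m})/2$. A phase therefore multiplies the product of all range sizes by at most

$$2(3/4)^m(1+2^{-m})^m\le4(3/4)^m.$$

Hence at most $N\ln(r+1)/(m\ln\frac43-\ln4)$ phases are completed.

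Run all phases and binary searches concurrently, starting a new phase whenever $m+1$ long lists are idle. As in Cole (1987), serve their pending requests together by median tests. This costs at most 14 comparisons per answered request. Stop when at most $N/r$ lists are unfinished, and label their at most $N$ breakpoints by repeated median tests. This last step and the interrupted phases cost $O(N)$ comparisons. In total,

$$C\le N\ln(r+1)\,\frac{m+O(\ln m)}{m\ln\frac43-\ln4}+O(mN),$$

which is the stated bound.

Before the stop, at most $m\le N/(2r)$ unfinished lists are idle. Each median test then answers at least $N/(4r(m+1))$ of the $O_r(N)$ requests, so there are $O_r(1)$ such tests. The last step adds at most $\log_2N+1$ evaluations. □

## 6 Conclusion

For deterministic algorithms that identify the binding bounds through comparisons and $o(N)$ black-box evaluations, the worst-case ranking effort is now known to within 1.3%. It lies between $2.467$ and $2.497$ comparisons for a variable with one bound, and between $3.950$ and $3.994$ for a variable with two. The upper bounds are reached with a number of evaluations that exceeds the minimum by only a constant. Allowing any sublinear number of further evaluations can therefore save little. For long lists of breakpoints, the leading term is determined exactly.

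Two questions remain open. One is the exact value of the two constants. The other is the best deterministic constant when the maxima and minima inside each evaluation are charged as well.

## References

Ahlswede, R. and D.E. Daykin (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 43, 183–185.

Bent, S.W. and J.W. John (1985). Finding the median requires $2n$ comparisons. *Proc. 17th ACM STOC*, 213–216.

Bitran, G.R. and A.C. Hax (1981). Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Management Science* 27, 431–441.

Blum, M., R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan (1973). Time bounds for selection. *J. Comput. System Sci.* 7, 448–461.

Brucker, P. (1984). An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters* 3, 163–166.

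Cole, R. (1987). Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM* 34, 200–208.

De Waegenaere, A. and J.L. Wielhouwer (2001). A partial ranking algorithm for resource allocation problems. CentER Discussion Paper, Tilburg University.

Dor, D., J. Håstad, S. Ulfberg and U. Zwick (2001). On lower bounds for selecting the median. *SIAM J. Discrete Math.* 14, 299–311.

Dor, D. and U. Zwick (1999). Selecting the median. *SIAM J. Comput.* 28, 1722–1758.

Floyd, R.W. and R.L. Rivest (1975). Expected time bounds for selection. *Comm. ACM* 18, 165–172.

*Improved worst-case comparison bounds for deterministic median selection.* Preprint, arXiv:2612.41261.

Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30, 852–865.

Nielsen, S.S. and S.A. Zenios (1992). Massively parallel algorithms for singly constrained convex programs. *ORSA J. Computing* 4, 166–181.

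Paterson, M. (1996). Progress in selection. *Proc. SWAT '96*, LNCS 1097, 368–379.

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European J. Oper. Res.* 185, 1–46.

Schönhage, A., M. Paterson and N. Pippenger (1976). Finding the median. *J. Comput. System Sci.* 13, 184–199.

Zipkin, P.H. (1980). Simple ranking methods for allocation of one resource. *Management Science* 26, 34–43.
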